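# Many Speed-Ups Cost Three Halves: A Tight Fixed-Parameter Threshold for Dynamic Influence Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Dynamic Influence Propagation (DIP) model of Pan, Kuhnle, Li and Thai, a topic accelerates once it becomes popular. Their algorithm for the Threshold Activation Problem in this model (TAP-DIP) has stated ratio $2\log n$ for one speed-up on $n$ nodes. They leave open the case of $K$ speed-ups, where the search for the speed-up times is $K$-dimensional. We determine the best ratio attainable when $K$ is kept out of the exponent of the running time. We take speed-ups to be triggered by expected influence, as their algorithm does, and we require the thresholds and the deadline to be met exactly. For fixed $\varepsilon>0$ and a target fraction bounded away from one, a randomized algorithm attains ratio $(3/2+\varepsilon)\ln n+O(\log(K+1))$ in time $f(K)$ times a polynomial. Unless FPT = W[1], no deterministic algorithm with such a running time attains $(3/2-\varepsilon)\ln n$. The lower bound holds on deterministic bipartite networks, where expected and actual influence coincide and our algorithm needs no randomness.

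## I. Introduction

A topic that trends in an Online Social Network (OSN) is forwarded more quickly than before. A marketer with a deadline should therefore plan both whom to reach and when to become popular. Pan et al. [1] formalized this as TAP-DIP: find the fewest seeds that influence a given fraction of the users in time, when the propagation rate rises at a popularity threshold. Their algorithm FAST searches for the time of the speed-up and solves a static covering problem for each candidate time.

The conclusion of [1] asks about topics whose rate changes several times. The covering step extends directly, but the search does not. With $K$ speed-ups one can try all combinations of times and obtain a ratio close to $\ln n$, at a cost of $n^{O(K)}$. We ask what can be achieved in *fixed-parameter* (FPT) time, meaning a computable function of $K$ times a polynomial whose degree does not depend on $K$.

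The difficulty is that arriving early at one threshold compensates for arriving late at another, and the deciding trade-off may occur at a very fine time scale. We show that the cost of this difficulty is a factor of exactly $3/2$. Our contributions are the following.

- We prove that no FPT algorithm has ratio $(3/2-\varepsilon)\ln n$ unless FPT = W[1] (Theorem 3). The bound concerns exact thresholds and an exact deadline. It holds on deterministic networks with total speed-up at most $1+\varepsilon$.
- We give an FPT algorithm, ZOOM, with leading term $(3/2+\varepsilon)\ln n$ (Theorem 1). It applies to all probabilistic networks under the expected-influence trigger, when the target fraction is bounded away from one.

**Related Work.** Static influence is submodular in discrete and in continuous time [2], [3]. Greedy submodular cover [4] therefore gives logarithmic guarantees for static seed minimization [5], [6]. Set Cover gives a lower bound of $(1-\varepsilon)\ln n$ [7]–[9]. We know of no stronger published bound for TAP-DIP, with any number of speed-ups.

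On deterministic networks, our deadline constraint is a weighted sum of order statistics of distances. Such sums appear in ordered $k$-median [10], [11], and sums of bottlenecks have been studied for matchings in the parameterized setting [12]. Those works approximate the sum, whereas we respect it exactly and approximate the number of seeds.

We borrow several techniques. Combining Hadamard codes with the linearity test [13] to create a W[1]-hard gap follows Lin [14]. Multiplying a fractional covering number by an integral one is classical [15]. Lemma 4 adapts the information-theoretic idea behind one-way communication lower bounds for comparing integers [16], [17]. Repairing a small shortfall with one extra seed appears in [6].

**Organization.** Section II defines the problem. Section III presents the algorithm and Section IV the lower bound. Section V discusses the scope of the results. The longer proofs are in the appendix.

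## II. Model and Problem Definition

### A. The DIP Model with $K$ Speed-Ups

The network is a directed graph $G=(V,E)$ with $n\ge2$ nodes. Independently, each edge is live with a given probability and receives a nonnegative delay from a given distribution. We assume that delays can be sampled as rationals in polynomial time. A network is *deterministic* if all probabilities are 1 and all delays are constants.

Let $\mathbb I_t(S)$ be the expected number of nodes within delay $t$ of the seed set $S$ along live edges, with $\mathbb I_t=0$ for $t<0$. Put $d=K+1$. We are given rational thresholds and rates
$$1/n\le\phi_1<\dots<\phi_K<\phi_d=\eta<1,\qquad 1=r_0<r_1<\dots<r_K.$$

We read the rate as the speed of a global clock, so a speed-up also applies to transmissions in progress. The clock switches to speed $r_j$ when the expected influence reaches $\phi_jn$. This is the trigger used in Section IV of [1]. On deterministic networks it equals the trigger by actual influence.

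Let $\tau_j(S)=\min\{t\ge0:\mathbb I_t(S)\ge\phi_jn\}$, with $\min\emptyset=\infty$ and $\tau_0=0$. The expected influence reaches $\eta n$ at real time
$$\sum_{j=1}^d\frac{\tau_j(S)-\tau_{j-1}(S)}{r_{j-1}}=\sum_{j=1}^d w_j\tau_j(S),$$
where $w_j=1/r_{j-1}-1/r_j$ for $j\le K$ and $w_d=1/r_K$. The weights $w_j$ are positive and sum to 1.

### B. The $K$-TAP-DIP Problem

**Definition 1 ($K$-TAP-DIP).** Given a network, thresholds, rates and a deadline $T$, call $S$ *feasible* if $\sum_jw_j\tau_j(S)\le T$. Find a feasible set of minimum size, denoted OPT.

## III. ZOOM: Solution to $K$-TAP-DIP

### A. Overview

ZOOM keeps a list of candidate time vectors and repeatedly halves their resolution. At each resolution it tries to advance one coordinate of a candidate far enough to pay for all rounding errors. Success gives a solution. Failure gives linear inequalities, which are used to prune the list.

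The list stays short for the following reason. Each survivor comes with a probability distribution on $V$. If the greedy step is allowed a factor above $3/2$, one sample from that distribution carries information about every comparison between the survivors' coordinates. A node can carry at most $\log_2 n$ bits, so there cannot be many survivors.

### B. The ZOOM Algorithm

Fix a rational $\varepsilon\in(0,1/2]$, and put $\alpha=3/2+\varepsilon$ and $\beta=(1-\eta)/8$.

Draw $O(n^3/\beta^2)$ independent pairs, each consisting of a realization of the edges and a uniform node. Let $\hat{\mathbb I}_t(S)$ be $n$ times the fraction of pairs whose node is within delay $t$ of $S$. This function is monotone and submodular in $S$. By the Dvoretzky–Kiefer–Wolfowitz inequality [18], the empirical distribution function of $R$ samples has uniform error above $a$ with probability at most $2e^{-2Ra^2}$. A union bound over $S$ gives, with probability at least $1-1/n$,
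$$|\hat{\mathbb I}_t(S)-\mathbb I_t(S)|\le\beta\quad\text{for all }S,t.\tag{1}$$

Rescale time so that $T$, and each $w_j$ times each finite sampled distance, are integers. Put $\theta_j=\phi_jn-\beta$ and
$$F_j(a,S)=\min\{\theta_j,\hat{\mathbb I}_{a/w_j}(S)\}.$$
We say that $S$ *meets* $z\in\mathbb Z^d$ if $F_j(z_j,S)=\theta_j$ for all $j$.

**Algorithm 1: GREEDY$(z,k)$.** Start with $S=\emptyset$ and repeat the following steps.

1. Let $R_i=\theta_i-F_i(z_i,S)$ and $R=\sum_iR_i$. If $R\le\beta$, return $S$.
2. Let $g_i(u)=F_i(z_i,S\cup\{u\})-F_i(z_i,S)$. If some $u$ has $\sum_ig_i(u)\ge R/(\alpha k)$, add it to $S$.
3. If there is no such $u$, return the *certificate* $q_i=R_i/R$, $\;y_i(u)=\alpha kg_i(u)/R$.

**Lemma 1.** *A returned set has size at most $\alpha k\ln(dn/\beta)+1$. In a returned certificate, $q$ is a probability vector, $y_i\ge0$, and $\sum_iy_i(u)\le1$ for all $u$. Moreover, let $x$ be uniform on a $k$-set that meets some $z'$. Then $\langle y_i,x\rangle\ge\alpha q_i$ for every $i$ with $z'_i\le z_i$.*

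**Lemma 2.** *Assume (1). Suppose that $\sum_jz_j\le T$ and that GREEDY$(z,k)$ returns $S$. Then a node $u$ with $S\cup\{u\}$ feasible can be found in polynomial time.*

**Algorithm 2: ZOOM.** As soon as any call to GREEDY returns a set, complete it by Lemma 2 and stop. For $k=1,\dots,n$, let $\delta$ be the least power of two that is at least $\max\{T,2\}$, let $\mathcal C=\{0,\delta\}^d$, and repeat the following steps.

1. Delete from $\mathcal C$ every $z$ with a negative coordinate or with $\sum_jz_j>T+d(\delta-1)$.
2. If $\delta=1$, call GREEDY$(z,k)$ for all $z\in\mathcal C$, then pass to the next $k$.
3. For all $z\in\mathcal C$ and $j\in[d]$, call GREEDY$(z-d\delta\mathbf e_j,k)$. Denote its certificate by $(q^{z,j},y^{z,j})$.
4. Keep $z'\in\mathcal C$ only if some probability vector $x^{z'}$ on $V$ satisfies the linear constraints
$$\langle y_i^{z,j},x^{z'}\rangle\ge\alpha q_i^{z,j}\quad\text{for all }z\in\mathcal C\text{ and }i,j\text{ with }z'_i\le(z-d\delta\mathbf e_j)_i.\tag{2}$$
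5. Replace each survivor $z$ by the vectors in $z-(\delta/2)\{0,1\}^d$, and halve $\delta$.

### C. Theoretical Analysis

Consider one execution of Step 4. Put two survivors in the same *class* if they have the same residues $z_i/\delta \bmod d$ and the same integers $\lfloor 2dq_i^{z,j}/\varepsilon\rfloor$, for all $i,j$. There are at most $d^d(2d/\varepsilon+1)^{d^2}$ classes. The constant $3/2$ enters through the next lemma.

**Lemma 3.** *Let $z,z'$ be in the same class. If $z'_j<z_j$, then $\langle y_j^{z,j},x^{z'}\rangle\ge1/2+\varepsilon$. If $z'_j>z_j$, then $\langle y_j^{z,j},x^{z'}\rangle\le1/2$.*

**Lemma 4.** *Every class has at most $4^dn^{3/\varepsilon^2}$ members.*

**Theorem 1.** *ZOOM runs in time $(d/\varepsilon)^{O(d^2)}n^{O(1/\varepsilon^2)}$ times a polynomial in the input length and $1/(1-\eta)$. With probability at least $1-1/n$ it returns a feasible set of size at most*
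$$\Big(\frac32+\varepsilon\Big)\,\mathrm{OPT}\cdot\ln\frac{8dn}{1-\eta}+2.$$
*On deterministic networks, for every fixed $\varepsilon$, a deterministic FPT algorithm has ratio $(3/2+\varepsilon)\ln n$.*

*Proof.* Lemma 4 bounds the length of every list, and there are $O(\log(T+2))$ resolutions. This gives the running time.

Assume (1). Let $S^*$ be optimal and put $z_j^*=w_j\min\{t\ge0:\hat{\mathbb I}_t(S^*)\ge\theta_j\}$. Then $z^*$ is integral, $S^*$ meets it, and $\sum_jz_j^*\le T$.

Suppose the algorithm reaches $k=\mathrm{OPT}$. The vector obtained by rounding $z^*$ up to multiples of $\delta$ starts in $\mathcal C$ and passes Step 1. It passes Step 4 by Lemma 1 applied to $S^*$. Step 5 then generates the corresponding vector for $\delta/2$. So the algorithm either stops earlier or calls GREEDY$(z^*,k)$. That call returns a set, since summing the inequalities of a certificate would give $1\ge\alpha$.

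Every vector passed to GREEDY has sum at most $T$. Lemmas 1 and 2 therefore give feasibility and the size bound.

On deterministic networks, use $\hat{\mathbb I}=\mathbb I$, $\theta_j=\lceil\phi_jn\rceil$ and $\beta=1/2$. Residuals are integers, so a returned set is already feasible. Running with $\varepsilon/2$ gives ratio $(3/2+\varepsilon/2)\ln(2dn)+1$. This is at most $(3/2+\varepsilon)\ln n$ unless $n$ is bounded in terms of $d$ and $\varepsilon$, in which case we try all seed sets. ∎

## IV. Hardness of $K$-TAP-DIP

### A. Overview

We first create a gap of $3/2$ in an auxiliary problem. Because this gap holds against fractional solutions, it can then be multiplied by the $\ln n$ gap of Set Cover.

**Definition 2 (Timed Cover).** An instance consists of a set system and an integer $T_0$. The elements are partitioned into $d$ nonempty *levels*, and each element has a nonnegative integer *release time*. A *schedule* is a vector $t\in\mathbb Z_{\ge0}^d$ with $\sum_jt_j\le T_0$. It *demands* the elements of level $j$ whose release time exceeds $t_j$. A *fractional cover* of the demands is a nonnegative weighting of the sets that gives every demanded element total weight at least 1.

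**Theorem 2.** *Fix a rational $\gamma\in(0,1/10)$. There is a computable $f$ with the following property. From an $N$-vertex graph $H$ and an integer $D\ge2$, one can construct in time $f(D)N^{O(1)}$ an integer $k_1\ge1/\gamma$ and a Timed Cover instance. The instance has at least $k_1$ sets, at most $f(D)$ levels, and release times at most $T_0+1$. Furthermore:*

1. *If $H$ has a $D$-clique, the demands of some schedule are covered by at most $(1+\gamma)k_1$ sets.*
2. *Otherwise, every fractional cover of the demands of any schedule has weight at least $(3/2-3\gamma)k_1$.*

In the construction, the digits of a schedule encode a proposed clique. The main sets fall into $k_1$ groups, called windows. A cheap cover must put weight $1/2$ in a typical window on sets that describe the proposal. If the proposal is wrong, a further weight of 1 is needed to refute it.

### B. The Timed Cover Instance

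Let $A=\lceil28/\gamma\rceil$ and $B=2A$. Let $p\ge D$ be the least prime with $\zeta:=p^{-1/3}\le\gamma/(1000B)$, and write $\mathbb F=\mathbb F_p$. Let $m$ be the least positive multiple of $D$ with $p^{Dm}\ge N$, and put $M=B^m$. Identify the vertices of $H$ with distinct members of $(\mathbb F^D)^m$.

A *witness* is a sequence $X=(X_1,\dots,X_m)$ of matrices in $\mathbb F^{D\times D}$. Matrix products with sequences are taken termwise. The witness *encodes a clique* if $X\mathbf e_1,\dots,X\mathbf e_D$ are pairwise adjacent vertices.

**Levels.** Let $\Lambda$ be the set of triples $\lambda=(u,v,b)$ with $u,v\in\mathbb F^D$ and $b:\mathbb F\to\{0,\dots,A-1\}$. Each $\lambda$ has two levels, $\lambda^+$ and $\lambda^-$. Put $T_0=M|\Lambda|$. For a sequence $y=(y_1,\dots,y_m)$ of row vectors, define
$$\mathrm{val}_\lambda(y)=\sum_{h=1}^m b(y_hv)B^{m-h}.$$

**Sets.** A *window* is a matrix $U\in\mathbb F^{D\times4}$. There are $k_1=p^{4D}$ windows. Put $\mu=k_1/p^4$, and split $[m]$ into $D$ blocks of equal length. There are two kinds of sets.

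- A *label* of $U$ is a pair $(U,Y)$ with $Y\in(\mathbb F^{4\times D})^m$. Its intended value is $Y=U^\top X$.
- A *helper* is a triple $(J,i,W)$, where $J$ is a block, $i\in[\mu]$, and $W\in(\mathbb F^{D\times D})^J$. Its intended value is $W=X|_J$.

**Tests.** A *probe* is a triple $P=(\Gamma,s,Z)$ with $\Gamma\in\mathbb F^{D\times2}$, $s\in[m]$ and $Z\in(\mathbb F^{D\times2})^s$. A witness *matches* $P$ if $X_h\Gamma=Z_h$ for all $h\le s$. The *tests* of $P$ are the triples $(P,U,i)$, where $U$ is a window and $i\in[\mu]$. Such a test is covered by:

- each label $(U,Y)$ with $Y_h\Gamma\ne U^\top Z_h$ for some $h\le s$;
- each helper $(J,i,W)$ for which some $h\in J\cap[s]$ has $W_h\Gamma\neq Z_h$, and the first such $h$ satisfies $U^\top(W_h\Gamma-Z_h)=0$.

Thus helpers handle the few windows that cannot see a mismatch.

**Elements.** There are three kinds.

- **(E1)** Take any window $U$, any $c\in\mathbb F^4$, any $\lambda=(Uc,v,b)$ and any $t\in[T_0+1]$. Level $\lambda^+$ gets an element covered by the labels of $U$ with $\mathrm{val}_\lambda(c^\top Y)<t$. Level $\lambda^-$ gets an element covered by those with $M-\mathrm{val}_\lambda(c^\top Y)<t$. Both have release time $t$.
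- **(E2)** Take any $\lambda=(u,v,b)$ and any probe $P=((v,0),s,Z)$. Put $\pi=\sum_{h\le s}b(u^\top Z_h\mathbf e_1)B^{m-h}$. Level $\lambda^+$ gets a copy of each test of $P$, with release time $\pi$. Level $\lambda^-$ gets another copy, with release time $M-\pi-B^{m-s}+1$.
- **(E3)** Take any $j<j'$ and any probe $P=((\mathbf e_j,\mathbf e_{j'}),m,Z)$ such that $Z\mathbf e_1,Z\mathbf e_2$ are not a pair of adjacent vertices. An arbitrary level gets a copy of each test of $P$, with release time $T_0+1$. Every schedule demands these elements.

We have $M\le p^{Dm}\le p^{D^2}N$. There are $k_1p^{4Dm}$ labels, $D\mu p^{Dm}$ helpers and at most $mp^{2D+2Dm}$ probes. The construction therefore has the size stated in Theorem 2.

### C. Theoretical Analysis

The next two lemmas complete the proof of Theorem 2.

**Lemma 5.** *If $H$ has a $D$-clique, the demands of some schedule are covered by $k_1+D\mu\le(1+\gamma)k_1$ sets.*

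**Lemma 6.** *If $H$ has no $D$-clique, every fractional cover of the demands of any schedule has weight at least $(3/2-3\gamma)k_1$.*

Combining Theorem 2 with the hardness of Set Cover gives the main result.

**Theorem 3.** *Fix $\varepsilon>0$. Unless FPT = W[1], no deterministic algorithm with running time $f(K)\cdot\mathrm{poly}(\text{input length})$, for computable $f$, approximates $K$-TAP-DIP within $(3/2-\varepsilon)\ln n$. This holds even on deterministic networks whose edges all go from one side of a bipartition to the other, with $\eta\le1/2$ and $r_K\le1+\varepsilon$.*

The same reduction excludes bounded-error randomized algorithms, unless Clique has a randomized FPT algorithm.

## V. Conclusion and Future Works

Assuming FPT ≠ W[1], the optimal leading constant for FPT approximation of $K$-TAP-DIP on deterministic networks is $3/2$. The same constant is attainable on probabilistic networks under the expected-influence trigger, for $\eta$ bounded away from one.

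The lower bound needs both the restriction on running time and the exact deadline. Lemma 1 is valid for every $\alpha>1$, and each coordinate of $z^*$ has polynomially many possible values. Trying all combinations gives leading constant $1+\varepsilon$, with an exponent linear in $K$. If the deadline may be exceeded by a factor $1+\varepsilon$, a grid of step $\varepsilon T/d$ gives the same constant in FPT time.

ZOOM is a theoretical algorithm and does not have the practical speed of FAST. We leave open whether its factor $n^{O(1/\varepsilon^2)}$ can be replaced by a fixed polynomial, and whether constants below $3/2$ need an exponent linear in $K$.

## Appendix: The Proofs

### Proof of Lemma 1

Initially $R\le dn$, and each added node multiplies $R$ by at most $1-1/(\alpha k)$. This gives the size bound. The stopping rule gives $\sum_iy_i(u)\le1$. If a $k$-set $S'$ meets $z'$ and $z_i'\le z_i$, then submodularity gives
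$$\sum_{u\in S'}g_i(u)\ge F_i(z_i,S\cup S')-F_i(z_i,S)=R_i.$$
Multiplying by $\alpha/R$ proves the last claim. ∎

### Proof of Lemma 2

Put $t_j=z_j/w_j$. We have $\hat{\mathbb I}_{t_j}(S)\ge\phi_jn-2\beta>0$, so $t_j\ge0$ and $\mathbb I_{t_j}(S)\ge\phi_jn-3\beta$.

Search for a node $u$ with $\hat{\mathbb I}_{t_j}(S\cup\{u\})\ge\phi_jn+\beta$ for all $j$. By (1), any such node gives $\tau_j(S\cup\{u\})\le t_j$ for all $j$, and hence feasibility.

To see that one exists, let $J$ be the set of indices with $\hat{\mathbb I}_{t_j}(S)<\phi_jn+\beta$. Indices outside $J$ pass for every $u$, so assume $J\neq\emptyset$ and let $t=\max_{j\in J}t_j$. Then $\mathbb I_t(S)<\eta n+2\beta$. Hence some node $u$ is uninfluenced at time $t$ with probability at least $1-\eta-2\beta/n\ge7\beta$. Seeding it raises $\mathbb I_{t_j}$ to at least $\phi_jn+4\beta$ for every $j\in J$. By (1), this node passes. ∎

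### Proof of Lemma 3

The vector $x^z$ satisfies (2) for the certificate $(z,j)$ and all $i\ne j$. Summing gives $\alpha(1-q_j^{z,j})\le1$, so $\alpha q_j^{z,j}\ge1/2+\varepsilon$. If $z'_j<z_j$, equality of residues gives $z'_j\le z_j-d\delta$. The first claim is then (2) with $i=j$.

Now let $z'_j>z_j$, so that $z_j\le z_j'-d\delta$. Put $J=\{i:z'_i<z_i\}$, which does not contain $j$. The vector $x^z$ satisfies (2) for the certificate $(z',j)$ and all $i\notin J$. Summing gives
$$\alpha\sum_{i\in J}q_i^{z',j}\ge\alpha-1=\tfrac12+\varepsilon.$$
Within a class, $\|q^{z,j}-q^{z',j}\|_1\le\varepsilon/2$. Since $\alpha\le2$, it follows that $\alpha\sum_{i\in J}q_i^{z,j}\ge1/2$.

Finally, $x^{z'}$ satisfies (2) for the certificate $(z,j)$ and all $i\in J$. Therefore
$$\langle y_j^{z,j},x^{z'}\rangle\le1-\sum_{i\in J}\langle y_i^{z,j},x^{z'}\rangle\le\tfrac12.\qquad∎$$

### Proof of Lemma 4

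Let Ent denote entropy in nats. For a nonempty subset $\mathcal T$ of a class, define
$$\mathrm{cap}(\mathcal T)=\max_\nu\Big[\mathrm{Ent}\big(\mathbb E_{z\sim\nu}x^z\big)-\mathbb E_{z\sim\nu}\mathrm{Ent}(x^z)\Big],$$
where $\nu$ ranges over distributions on $\mathcal T$. This quantity lies in $[0,\ln n]$ and is monotone under inclusion. Let $c(\mathcal T)$ be the number of coordinates that are not constant on $\mathcal T$. We prove by induction on $|\mathcal T|$ that
$$\mathrm{cap}(\mathcal T)\ge\frac{\varepsilon^2}2\big(\log_4|\mathcal T|-c(\mathcal T)\big).\tag{3}$$

This is trivial for singletons. Otherwise choose a nonconstant coordinate $j$ and a member $z$ for which $z_j$ is a median. Split $\mathcal T$ into $\mathcal T_<,\mathcal T_=,\mathcal T_>$ by comparing coordinate $j$ with $z_j$.

If $|\mathcal T_=|\ge|\mathcal T|/4$, then (3) follows by induction, because $c(\mathcal T_=)\le c(\mathcal T)-1$.

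Otherwise $\mathcal T_<$ and $\mathcal T_>$ each have at least $|\mathcal T|/4$ members. Take maximizing distributions on them, with mean vectors $\bar x_<$ and $\bar x_>$, and let $\bar x$ be the midpoint of these vectors. The function $y_j^{z,j}$ takes values in $[0,1]$, so Lemma 3 puts $\bar x_<$ and $\bar x_>$ at total variation distance at least $\varepsilon$. The equal mixture of the two distributions shows that
$$\mathrm{cap}(\mathcal T)\ge\frac{\mathrm{cap}(\mathcal T_<)+\mathrm{cap}(\mathcal T_>)}2+\frac{\mathrm{KL}(\bar x_<\|\bar x)+\mathrm{KL}(\bar x_>\|\bar x)}2.$$
By Pinsker's inequality each divergence is at least $2(\varepsilon/2)^2$, and induction gives (3).

For a whole class, (3) yields $\log_4|\mathcal T|\le d+2\varepsilon^{-2}\ln n$. The lemma follows because $2\ln4<3$. ∎

### Proof of Lemma 5

Let $X$ encode a clique. For $\lambda=(u,v,b)$, set $t_{\lambda^+}=\mathrm{val}_\lambda(u^\top X)$ and $t_{\lambda^-}=M-t_{\lambda^+}$. These numbers sum to $T_0$. Choose all labels $(U,U^\top X)$ and all helpers $(J,i,X|_J)$. The labels cover the demanded elements of (E1).

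If $X$ matches a probe in (E2), then $\pi\le t_{\lambda^+}\le\pi+B^{m-s}-1$, so neither copy of its tests is demanded. Also, $X$ matches no probe in (E3). Hence, for every demanded test $(P,U,i)$, there is a first $h\le s$ with $X_h\Gamma\ne Z_h$. If $U^\top(X_h\Gamma-Z_h)\ne0$, the chosen label of $U$ covers the test. Otherwise the chosen helper with index $i$ whose block contains $h$ covers it. ∎

### Proof of Lemma 6

We use two tools.

*Linearity test* [13]. Let $Q$ be a map between finite abelian groups. If $Q(u)+Q(u')\ne Q(u+u')$ for at most a fraction $a<1/6$ of the pairs, then $Q$ differs from some homomorphism on at most a fraction $2a$ of the points.

*Window sampling.* Let $g:\mathbb F^D\times\mathbb F^D\to[0,1]$ have mean $\bar g$. For all but a fraction $2\zeta$ of the windows,
$$\big|\mathbb E_{c,c'\in\mathbb F^4}\,g(Uc,Uc')-\bar g\big|\le\zeta.\tag{4}$$
Indeed, a uniform $U$ maps four linearly independent vectors to independent uniform vectors. Four uniform vectors in $\mathbb F^4$ are dependent with probability at most $2/p=2\zeta^3$. So the left side of (4) has mean square at most $2\zeta^3$, and Markov's inequality applies.

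Fix a schedule $t$ and a fractional cover $x$ of its demands. Put $\mathrm{lo}_\lambda=M-t_{\lambda^-}$ and $\mathrm{hi}_\lambda=t_{\lambda^+}$. Then
$$\sum_\lambda(\mathrm{hi}_\lambda-\mathrm{lo}_\lambda)\le0.\tag{5}$$
For every $U$, $c$ and $\lambda=(Uc,v,b)$, the elements (E1) give the following.

(∗) The labels of $U$ with $\mathrm{val}_\lambda(c^\top Y)\le\mathrm{hi}_\lambda$ have total weight at least 1. So do those with $\mathrm{val}_\lambda(c^\top Y)\ge\mathrm{lo}_\lambda$.

Let $x(U)$ be the total weight of the labels of $U$, and call $U$ *light* if $x(U)<3/2-\gamma$. Since $(1-\gamma)(3/2-\gamma)\ge3/2-3\gamma$, we may assume that at least a fraction $\gamma$ of the windows are light.

**Step 1: choosing a scale.** A *numeral* is an integer with $m$ base-$B$ digits, all less than $A$. Its *$s$-prefix* is the number obtained by zeroing all but its $s$ leading digits. The prefix is monotone in the numeral. Since $B=2A$, numerals with different $s$-prefixes differ by at least $B^{m-s}/2$.

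Call $\lambda$ *void* if $[\mathrm{lo}_\lambda,\mathrm{hi}_\lambda]$ contains no numeral. By (∗), a window with a void triple $(Uc,v,b)$ has $x(U)\ge2$. Apply (4) to the indicator that $u$ is the first entry of some void triple. Some light window satisfies (4), because $\gamma>2\zeta$. Hence at most a fraction $\zeta$ of $\Lambda$ is void.

Let $\Delta=\max_\lambda(\mathrm{lo}_\lambda-\mathrm{hi}_\lambda)$. It is at most $M$, and it is nonnegative by (5). If $\Delta=0$, put $s=m$. Otherwise let $s\in[m]$ be least with $B^{m-s}\le\Delta$. In both cases $\Delta\le B^{m-s+1}$.

The negative terms in (5) come from void triples, so their absolute values sum to at most $\zeta\Delta|\Lambda|$. Consequently at most a fraction $2B\zeta$ of $\Lambda$ has $\mathrm{hi}_\lambda-\mathrm{lo}_\lambda\ge B^{m-s}/2$. Call $\lambda$ *pinned* if it is neither of this kind nor void. For a pinned $\lambda$, all numerals in its interval have the same $s$-prefix, denoted $\pi_\lambda$.

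Call $u$ *firm* if at least half of the triples $(u,v,b)$ are pinned. At most a fraction $6B\zeta$ of the vectors are not firm. Put $\sigma=7B\zeta<1/1000$. Call $U$ *good* if it is light and $Uc$ is firm for all but a fraction $\sigma$ of the $c$. By (4), at most $2\zeta k_1$ light windows fail to be good.

**Step 2: a heavy label in each good window.** Fix a good $U$. Truncate its labels to their first $s$ matrices, adding the weights of labels that become equal. For $\xi=(c,v,b)$, let
$$Y(\xi)=\sum_{h\le s}b(c^\top Y_hv)B^{m-h}.$$
A nonzero bilinear form vanishes with probability at most $2/p$. Hence two distinct truncated labels agree at a uniform $\xi$ with probability at most $\kappa=2/p+1/A\le\gamma/14$.

Call $\xi$ pinned if $\lambda=(Uc,v,b)$ is. At least a third of all $\xi$ are pinned. For each of them, (∗) gives
$$x\{Y:Y(\xi)\le\pi_\lambda\}\ge1,\qquad x\{Y:Y(\xi)\ge\pi_\lambda\}\ge1.\tag{6}$$

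Let $\mathrm{coll}(\xi)$ be the sum of $x_Yx_{Y'}$ over ordered pairs $Y\ne Y'$ with $Y(\xi)=Y'(\xi)$. Its mean is at most $9\kappa/4$. So some pinned $\xi$ has $\mathrm{coll}(\xi)\le7\kappa\le\gamma/2$.

For this $\xi$, (6) shows that the labels with $Y(\xi)=\pi_\lambda$ have total weight $\omega\ge2-x(U)>1/2+\gamma$. Let $Y^U$ be the heaviest of them. Then $\omega^2-\omega x_{Y^U}\le\mathrm{coll}(\xi)\le\gamma/2$, and so
$$x_{Y^U}\ge\omega-\frac{\gamma}{2\omega}>\frac12.\tag{7}$$

It follows that $Y^U(\xi)=\pi_\lambda$ for *every* pinned $\xi$. Otherwise $Y^U$ would lie outside one of the two families in (6), and then $x(U)>3/2$.

**Step 3: one witness explains the heavy labels.** For a firm $u$, at most one sequence of rows $(y_1,\dots,y_s)$ satisfies
$$\sum_{h\le s}b(y_hv)B^{m-h}=\pi_\lambda\quad\text{for all pinned }\lambda=(u,v,b).$$
Indeed, two distinct sequences give the same sum for at most a fraction $\kappa<1/2$ of the pairs $(v,b)$. Let $Q(u)$ be this sequence when $u$ is firm and the sequence exists, and let $Q(u)=0$ otherwise.

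By Step 2, in a good window $Q(Uc)=c^\top Y^U$ whenever $Uc$ is firm. So the linearity test fails on at most a fraction $3\sigma$ of the pairs $(Uc,Uc')$. Good windows form a fraction at least $\gamma-2\zeta>2\zeta$, so (4) bounds the overall failure probability by $4\sigma$.

Thus $Q$ is within $8\sigma$ of a homomorphism. Over a prime field, this homomorphism has the form $u\mapsto(u^\top X_h)_{h\le s}$. Extend $X$ to a witness by zero matrices.

Apply (4) to the indicator of disagreement between $Q$ and this homomorphism. For all but $2\zeta k_1$ good windows, the linear maps $c\mapsto c^\top Y^U$ and $c\mapsto(c^\top U^\top X_h)_{h\le s}$ agree on a fraction at least $1-10\sigma>1/p$ of the points, and are therefore equal. So all but $4\zeta k_1$ light windows are good and satisfy
$$Y_h^U=U^\top X_h\quad\text{for all }h\le s.\tag{8}$$

**Step 4: the witness must be refuted.** We claim that $X$ matches a probe $P$ of length $s$ for which a copy of every test is demanded.

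If $\Delta=0$, then $s=m$. Since $X$ does not encode a clique, (E3) supplies $P$.

If $\Delta\ge1$, let $\lambda=(u,v,b)$ attain $\Delta$, and let $P$ be the probe $((v,0),s,Z)$ that $X$ matches. If neither copy in (E2) were demanded, we would have $\pi\le\mathrm{hi}_\lambda$ and $\mathrm{lo}_\lambda\le\pi+B^{m-s}-1$. This gives $\Delta<B^{m-s}$, contrary to the choice of $s$. The claim follows.

Let $x'(U)$ be the weight of the helpers covering $(P,U,i)$, averaged over $i\in[\mu]$. If $U$ satisfies (8), the labels that truncate to $Y^U$ cover none of these tests. By (7), $x(U)+x'(U)\ge3/2$ for such $U$. Including the windows that are not light, at least $(1-4\zeta)k_1$ windows satisfy $x(U)+x'(U)\ge3/2-\gamma$.

A fixed nonzero matrix is annihilated by $U^\top$ for at most $k_1/p^4=\mu$ windows. So each helper covers at most $\mu$ tests of $P$, and $\sum_Ux'(U)$ is at most the total helper weight. The cover therefore has weight at least
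$$(1-4\zeta)(3/2-\gamma)k_1\ge(3/2-3\gamma)k_1.\qquad∎$$

### Proof of Theorem 3

We use the Set Cover reduction of [7]–[9] in the following gap form (see [9, Corollary 1.5]). For each fixed $\gamma>0$, a formula $\psi$ can be mapped in polynomial time to a set system and an integer $k_2$. The system has $n_2\ge|\psi|$ sets and elements in total, and $1\le k_2\le n_2$. If $\psi$ is satisfiable, some cover has at most $k_2$ sets. Otherwise every cover has more than $(1-\gamma)k_2\ln n_2$ sets.

Fix a sufficiently small rational $\gamma\le\varepsilon$. Given an instance $(H,D)$ of the W[1]-complete problem Clique, build the instance of Theorem 2. Let $n_1$ be its total number of sets and elements. Let $\psi$ express that $H$ has a $D$-clique, padded so that its length exceeds both $n_1^{1/\gamma}$ and a large constant depending on $\gamma$. Apply the Set Cover reduction to $\psi$. Then $k_1\le n_1\le n_2^\gamma$.

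If a cover of size $k_2$ exists, the greedy algorithm finds one of size at most $k_2(\ln(n_2/k_2)+2)$. When $k_2\ge8n_2^\gamma$, this is at most $(1-\gamma)k_2\ln n_2$, so the greedy algorithm decides $\psi$. We may therefore assume $k_2<8n_2^\gamma$. Put $L=\lceil n_2^{3\gamma}\rceil$. Since $n_2$ is large, $L\ge\frac32k_1k_2\ln n_2$.

**The network.** Let $d$ be the number of levels, and set $K=d-1$ and $r_j=1+\gamma j/d$. Define offsets by $o_1=1$ and $o_{j+1}=o_j+(T_0+2)/w_j$. Below, unprimed objects come from Timed Cover and primed objects from Set Cover. The nodes are:

- a root;
- a *selector* $(C,C')$ for each pair of sets;
- $L$ *copies* of each pair of elements $(a,a')$, assigned to the level of $a$;
- as many isolated nodes as there are copies.

A copy of $(a,a')$ in level $j$ has an edge of delay $o_j$ from each selector $(C,C')$ with $a\in C$ and $a'\in C'$. It also has an edge from the root, of delay $o_j+\mathrm{rel}(a)/w_j<o_{j+1}$, where $\mathrm{rel}(a)$ is the release time of $a$.

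Let $\phi_jn$ be the number of copies in levels $1,\dots,j$, and put
$$T=T_0+\tfrac12+\sum_jw_jo_j.$$
Then $\eta\le1/2$ and $n\le1+(2L+1)n_1n_2\le n_2^{1+5\gamma}$. The construction takes time $f'(D)N^{O(1)}$ for a computable $f'$, and $K$ is bounded by a function of $D$.

**If $H$ has a $D$-clique.** Take the schedule $t$ and the cover from Theorem 2, and a cover of the second system by at most $k_2$ sets. Seed the root and all selectors formed from the two covers. By time $o_j+t_j/w_j$ of the static process, every copy in levels $1,\dots,j$ is reached. The selectors reach the demanded part of level $j$, and the root reaches the rest. The seed set is therefore feasible, and
$$\mathrm{OPT}\le(1+\gamma)k_1k_2+1\le(1+2\gamma)k_1k_2.\tag{9}$$

**If $H$ has no $D$-clique.** Let $S$ be feasible with $|S|<L$. Call $a$ *served* if, for every $a'$, some selector in $S$ has edges to the copies of $(a,a')$. Let $t_j$ be the largest release time of an unserved element of level $j$, or 0 if there is none.

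Before time $o_j+t_j/w_j$, some pair of level $j$ has none of its $L$ copies reached along an edge. No node of a later level has been reached along an edge either. The number of influenced nodes is then at most $\phi_jn-L+|S|<\phi_jn$. Hence $\tau_j(S)\ge o_j+t_j/w_j$. Feasibility and integrality give $\sum_jt_j\le T_0$, so $t$ is a schedule. All of its demands are served.

A served element $a$ requires more than $(1-\gamma)k_2\ln n_2$ selectors $(C,C')\in S$ with $a\in C$. Thus
$$x_C=\frac{|\{C':(C,C')\in S\}|}{(1-\gamma)k_2\ln n_2}$$
is a fractional cover of the demands. By Theorem 2,
$$|S|\ge(3/2-3\gamma)(1-\gamma)k_1k_2\ln n_2.\tag{10}$$
Sets with $|S|\ge L$ also satisfy (10), by the choice of $L$.

The ratio between the bounds (10) and (9) is at least
$$\frac{(3/2-3\gamma)(1-\gamma)}{(1+2\gamma)(1+5\gamma)}\ln n,$$
which exceeds $(3/2-\varepsilon)\ln n$ for small $\gamma$. An algorithm as in the theorem would therefore decide Clique in FPT time. ∎

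*Remark.* The model of [1] gives each delay a density. The proof still works if each delay $\ell$ is replaced by a uniform delay in $[\ell,\ell+1/2]$. Every path has one edge and $\sum_jw_j=1$, so the finishing time grows by at most $1/2$, which the deadline allows. Both cases of the proof hold in every realization. The lower bound therefore also applies to these networks, with either the expected or the actual influence as the trigger.
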